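\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[scale=.7]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\smax}{s_{\max}}

\title{A Short Proof of the Motion Planning Guarantee\\ for the Affine Geometric Heat Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Fan and Belabbas plan motions of control-affine systems by deforming a curve under the affine geometric heat flow and reading a control off the result. Their main theorem concerns feasible problems with globally Lipschitz $C^2$ vector fields and a bounded $C^1$ frame of inadmissible directions, penalized by a weight $\lambda$. It says that, for an open set of initial curves, the control misses the target by $O(\lambda^{-1/2})$. We give a short, self-contained proof from the decay of the action and two scalar inequalities. As in the original proof, the flow is taken in Euler--Lagrange form and a classical solution is assumed given. Our argument avoids a false continuity claim made in that proof. It also shows that the set of initial curves can be taken nonempty and open in the uniform norm, and that any flow time $\smax\geq1$ suffices.
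\end{abstract}

\section{Introduction}

Consider a control system with drift,
\begin{equation}\label{sys}
\dot x=F_d(x)+F(x)u,\qquad x\in\R^n,\quad u\in\R^m,\quad m\le n,
\end{equation}
together with two states $x_i,x_f$ and a time $T>0$. To plan a motion is to produce a control that brings \eqref{sys} from $x_i$ to $x_f$ at time $T$.

Belabbas and Liu~\cite{BL} approached the driftless problem by applying a heat flow to a curve joining the two states, in a metric that penalizes inadmissible directions. Liu, Fan and Belabbas~\cite{LFB} allowed for drift by introducing the \emph{affine geometric heat flow} (AGHF). Their Theorem~1 bounds the error in the final state by a multiple of $\lambda^{-1/2}$, where $\lambda$ is the penalty. This theorem is adapted, with the proof omitted, in~\cite{LFB2}, and it is quoted in~\cite{FLB,KP}. The proof in~\cite{LFB} is the only one we know.

That proof has three parts: the action decreases along the flow; its sublevel sets are open in the norm of absolutely continuous curves; and a curve of bounded action gives a small error. The first part is sketched through a computation in coordinates. The third is a chain of estimates on the squared error. The second is false: in that norm the sublevel sets have empty interior (Sec.~\ref{sec:remarks}).

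We prove the theorem under the hypotheses and conventions set out in Secs.~\ref{sec:prelim} and~\ref{sec:flow}. We use no covariant derivatives, and we replace the chain of estimates by one linear inequality for the error itself, which gives a better constant. In the $H^1$ topology, where the sublevel sets are open, nothing more is needed. For the topology stated in~\cite{LFB} we add one observation: near a fixed smooth curve $w$, the function $|x-w|^2$ satisfies a scalar heat inequality. This forces every solution that starts \emph{uniformly} close to $w$ to come close to $w$ in $H^1$, however large its initial action. No parabolic regularity theory is used.

The decay of the action, the comparison with a feasible trajectory and the use of Gr\"onwall's inequality are ideas of~\cite{LFB}. Treating the squared norm of a small solution as a subsolution is a classical device for systems with quadratic growth in the gradient; see~\cite{HW,GS}. Smoothing of uniformly small perturbations is known for the harmonic map flow from the work of Koch and Lamm~\cite{KL}. We use no result from these papers.

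\section{Preliminaries}\label{sec:prelim}

\noindent{\bf Notation.} We write $|\cdot|$ for the Euclidean norm and the associated operator norm, and $\|\cdot\|_p$ for the norm of $L^p(0,T)$. A dot is a derivative in $t$.

\medskip
\noindent{\bf The planning problem.} Let $\X$ be the set of absolutely continuous curves $y:[0,T]\to\R^n$ with $y(0)=x_i$ and $y(T)=x_f$, and let $\X'$ consist of the $C^1$ curves in $\X$. The topology used in~\cite{LFB} is that of $\|y\|_{AC}:=\|y\|_1+\|\dot y\|_1$. For $y,w\in\X$ we have
\begin{equation}\label{norms}
\|y-w\|_\infty\le\|\dot y-\dot w\|_1\le\sqrt T\,\|\dot y-\dot w\|_2 ,
\end{equation}
so a subset of $\X'$ that is open for $\|\cdot\|_\infty$ is open for $\|\cdot\|_{AC}$. The problem is {\bf feasible} if some $x^*\in\X$ solves \eqref{sys} with a control $u^*\in L^2$.

\begin{description}
\item[Assumption A] The maps $F_d$ and $F$ are $C^2$ and globally Lipschitz, with constants $L_1$ and $L_2$. A $C^1$ map $F_c:\R^n\to\R^{n\times(n-m)}$ is given such that $\bar F:=(F_c\,|\,F)$ is everywhere invertible and $|F_c|^2\le M$ for a constant $M>0$.
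\end{description}
This combines Assumption~A of~\cite{LFB} with the first step of the method there. We read ``differentiable'' as $C^1$, as~\cite{LFB} does for curves.

\section{The flow and the planning guarantee}\label{sec:flow}

For $\lambda>0$ put
\[
G:=(\bar F^{-1})^\top\begin{pmatrix}\lambda I_{n-m}&0\\0&I_m\end{pmatrix}\bar F^{-1},\qquad
L(x,\dot x):=\tfrac12(\dot x-F_d(x))^\top G(x)(\dot x-F_d(x)).
\]
Each curve $y\in\X$ determines functions $u_c$ and $u$ through
\begin{equation}\label{split}
\dot y=F_d(y)+F_c(y)u_c+F(y)u .
\end{equation}
We call twice the action of $y$ its {\bf energy}:
\begin{equation}\label{energy}
E(y):=2\int_0^TL(y,\dot y)\,dt=\lambda\|u_c\|_2^2+\|u\|_2^2 .
\end{equation}
The {\bf AGHF} with initial curve $v\in\X'$ is
\begin{equation}\label{aghf}
\partial_sx=G(x)^{-1}\mathcal E(x),\qquad x(0,s)=x_i,\quad x(T,s)=x_f,\quad x(\cdot,0)=v,
\end{equation}
where $\mathcal E:=\frac{d}{dt}\frac{\partial L}{\partial\dot x}-\frac{\partial L}{\partial x}$. This is the form of the flow used in the proofs of~\cite{LFB} and adopted as the definition in~\cite{LFB2,KP}; see also Sec.~\ref{sec:remarks}. Since $\partial L/\partial\dot x=G(\dot x-F_d)$, the equation reads
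\begin{equation}\label{semi}
\partial_sx=\ddot x+N(x,\dot x),
\end{equation}
where $N$ is a polynomial of degree at most two in $\dot x$, with coefficients continuous in $x$.

A {\bf solution} is a classical one: $x$ is continuous on $[0,T]\times[0,\smax]$, and $\dot x,\ddot x,\partial_sx$ are continuous on $[0,T]\times(0,\smax]$. As in~\cite{LFB}, the results concern any solution that the method returns, and its existence is not part of the claim.

\medskip
\noindent{\bf The method.} Solve \eqref{aghf} up to $s=\smax$, and let $u$ be given by \eqref{split} for $y=x(\cdot,\smax)$. The {\bf integrated path} $\tilde x$ is the solution of \eqref{sys} with this control and $\tilde x(0)=x_i$. It is defined on all of $[0,T]$, because $u$ is continuous and $F_d,F$ are Lipschitz.

\subsection{On the behavior of the flow}

In both lemmas Assumption~A holds and $\lambda>0$ is fixed.

\begin{lemma}\label{lem:decay}
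Along a solution of \eqref{aghf}, $E(x(\cdot,s))$ is non-increasing for $s>0$.
\end{lemma}

\begin{proof}
For $C^2$ curves $y$ and $y+h$ in $\X$, integration by parts gives the first variation formula $E(y+h)-E(y)=-2\int_0^1\!\int_0^Th^\top\mathcal E(y+\theta h)\,dt\,d\theta$. Take $y=x(\cdot,s)$ and $y+h=x(\cdot,s+\eta)$, divide by $\eta$ and let $\eta\to0$. We get $\frac{d}{ds}E=-2\int_0^T(\partial_sx)^\top G\,\partial_sx\,dt\le0$.
\end{proof}

\begin{lemma}\label{lem:capture}
Let $w\in\X$ be $C^2$ and let $r>0$. There is $\delta>0$ such that every solution of \eqref{aghf} with $\|v-w\|_\infty<\delta$ and $\smax\ge1$ satisfies $\|\dot x(\cdot,s)-\dot w\|_2<r$ for some $s\in(0,1]$.
\end{lemma}

\begin{proof}
Put $z:=x-w$, $\varphi:=|z|^2$ and $\eps:=r^2/(2T)$. By \eqref{semi} there is $K$, independent of the solution, such that $|\partial_sz-\ddot z|=|\ddot w+N(x,\dot x)|\le K(1+|\dot z|^2)$ wherever $|z|\le1$. At such points
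\[
\partial_s\varphi-\ddot\varphi=2z^\top(\partial_sz-\ddot z)-2|\dot z|^2\le2K|z|(1+|\dot z|^2)-2|\dot z|^2 .
\]
Choose $\sigma\in(0,1]$ so small that $\varphi\le3\eps\sigma$ implies $|z|\le1$ and $2K|z|\le\min(\eps,1)$. Then, for $s>0$,
\begin{equation}\label{heat}
\partial_s\varphi-\ddot\varphi\le\eps-|\dot z|^2\qquad\text{wherever }\varphi\le3\eps\sigma .
\end{equation}
Set $\delta:=\sqrt{\eps\sigma}$, so that $\varphi<\eps\sigma$ at $s=0$.

First, $\varphi<\eps(\sigma+2s)$ on $[0,T]\times[0,\sigma]$. Otherwise take a point of equality with the least $s$. It has $s>0$, and $0<t<T$ because $z$ vanishes at the endpoints. There $\partial_s\varphi\ge2\eps$ and $\ddot\varphi\le0$, contradicting \eqref{heat}.

Hence \eqref{heat} holds for all $t$ and all $s\in(0,\sigma]$. As $\dot\varphi=2z^\top\dot z$ vanishes at $t=0,T$, integration in $t$ gives
\[
\frac{d}{ds}\int_0^T\varphi\,dt\le\eps T-\|\dot z\|_2^2 .
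\]
If $\|\dot z\|_2^2\ge r^2=2\eps T$ throughout $(0,\sigma]$, then $\int_0^T\varphi\,dt$ starts below $\eps\sigma T$ and decreases by at least $\eps\sigma T$. This is impossible, since $\varphi\ge0$.
\end{proof}

\subsection{On the error in the final state}

The next statement contains Theorem~1 of~\cite{LFB}, whose bound is the last expression in \eqref{bound}.

\begin{theorem}\label{thm:main}
Suppose that Assumption~A holds and that the problem is feasible. There is $C>0$ such that, for every $\lambda>0$, there is a nonempty set $\Omega_\lambda\subseteq\X'$, open for $\|\cdot\|_\infty$ and hence for $\|\cdot\|_{AC}$, with the following property. For every solution of \eqref{aghf} with $v\in\Omega_\lambda$ and $\smax\ge1$, the integrated path satisfies
\begin{equation}\label{bound}
|\tilde x(T)-x_f|\le\sqrt{\frac{TMC}{\lambda}}\le\sqrt{\frac{3TMC}{\lambda}}\exp\Big(\frac{3T}{2}(L_2^2T+L_1^2C)\Big).
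\end{equation}
\end{theorem}

\begin{proof}
Take a feasible pair $(x^*,u^*)$ and a number $c>\|u^*\|_2^2$. By \eqref{energy}, $E(x^*)=\|u^*\|_2^2<c$ for every $\lambda$.

Fix $\lambda$, and give $\X\cap H^1$, which contains $x^*$, the distance $\|\dot y-\dot w\|_2$. In this space the $C^2$ curves are dense. Moreover $E$ is continuous, since by \eqref{norms} so is the map $y\mapsto(u_c,u)=\bar F(y)^{-1}(\dot y-F_d(y))\in L^2$. Thus $E<c$ on a ball of some radius $r>0$ about a $C^2$ curve $w$. With $\delta$ from Lemma~\ref{lem:capture}, let
\[
\Omega_\lambda:=\{v\in\X':\|v-w\|_\infty<\delta\}.
\]
A solution starting in $\Omega_\lambda$ visits that ball at some $s\in(0,1]$. By Lemma~\ref{lem:decay}, the curve $y:=x(\cdot,\smax)$ therefore has $E(y)<c$. So \eqref{energy} and the Cauchy--Schwarz inequality give $\|u\|_1\le\sqrt{Tc}$ and $\|u_c\|_1\le\sqrt{Tc/\lambda}$.

Subtracting \eqref{sys} from \eqref{split}, we see that $e:=y-\tilde x$ satisfies $e(0)=0$ and
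\[
|\dot e|\le(L_1+L_2|u|)\,|e|+\sqrt M\,|u_c| .
\]
Since $y(T)=x_f$, Gr\"onwall's inequality yields
\begin{equation}\label{sharp}
|\tilde x(T)-x_f|\le\sqrt M\,\|u_c\|_1\,\exp(L_1T+L_2\|u\|_1)\le\sqrt{\frac{TMc}{\lambda}}\exp\big(L_1T+L_2\sqrt{Tc}\big).
\end{equation}
This is \eqref{bound} with $C:=c\exp(2L_1T+2L_2\sqrt{Tc})$, which does not depend on $\lambda$.
\end{proof}

\section{Comparison with the original argument}\label{sec:remarks}

Nothing in this section is used in the proof above.

\subsection{The set of initial curves}

The proof in~\cite{LFB} obtains an open set by asserting that the action is continuous for $\|\cdot\|_{AC}$. To see that it is not, take any $v\in\X'$ and a smooth $\psi\not\equiv0$ supported in $(0,T)$, and put $h_k(t):=k^{-1/4}\psi(kt)$. As $k\to\infty$,
\[
\|h_k\|_{AC}=O(k^{-1/4}),\qquad \|\dot h_k\|_2^2=k^{1/2}\|\dot\psi\|_2^2\to\infty .
\]
The curves $v+h_k$ stay in a compact set, on which $F_d$ is bounded and $G$ is uniformly positive definite. Hence $E(v+h_k)\to\infty$. The energy is thus unbounded on every nonempty $\|\cdot\|_{AC}$-open subset of $\X'$, and its decay alone cannot supply $\Omega_\lambda$. Lemma~\ref{lem:capture} closes this gap.

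The set intended in~\cite{LFB} is the region of attraction of a sublevel set. Our estimate \eqref{sharp} covers the whole region of attraction of $\{E<c\}$, since it uses only $E(x(\cdot,\smax))<c$. Any $C^2$ curve of energy below $c$ can serve as the center $w$ of $\Omega_\lambda$.

\subsection{The constant}

For real $a$ we have $a\le\frac16+\frac32a^2$, and $\exp(1/3)<\sqrt3$. Therefore
\[
\exp\big(L_1T+L_2\sqrt{Tc}\big)<\sqrt3\,\exp\Big(\frac{3T}{2}(L_1^2T+L_2^2c)\Big).
\]
The proof in~\cite{LFB} takes $C=c$ and, contrary to the assumption stated there, uses $L_2$ for $F_d$ and $L_1$ for $F$. So \eqref{sharp} improves on the estimate of that proof with the same $c$, while \eqref{bound} gives the printed inequality under either labeling.

\subsection{The form of the flow}

In~\cite{LFB} the AGHF is first displayed with a covariant derivative and then said to be equivalent to \eqref{aghf}, the computation being omitted. Write $p:=\dot x-F_d$ and $(a\cdot G):=\sum_la_l\,\partial G/\partial x_l$, and let $B$ be the vector with entries $B_k:=(\partial F_d/\partial x_k)^\top Gp-\frac12p^\top(\partial G/\partial x_k)p$. Multiplied by $G$, the right-hand sides of \eqref{aghf} and of the covariant formula are, respectively,
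\[
G\dot p+(\dot x\cdot G)p+B\qquad\text{and}\qquad G\dot p+\tfrac12(\dot x\cdot G)p+\tfrac12(p\cdot G)\dot x+B .
\]
They agree when $F_d=0$ or $G$ is constant. In general the covariant formula lacks the term $\frac12G^{-1}\big((\dot x\cdot G)p-(p\cdot G)\dot x\big)$. Like the proof in~\cite{LFB} and the later papers~\cite{LFB2,KP}, Theorem~\ref{thm:main} concerns the gradient flow \eqref{aghf}.

\end{document}
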